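# Regression-Based Pessimistic Actor-Critic for Model-Based Offline Reinforcement Learning: Minimax Rates without a Pessimism Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for model-based offline reinforcement learning (RL) with a general model class and partial coverage rely on an oracle that finds the least favorable model in a confidence set. This problem is NP-hard even for classes in which model fitting and planning are easy. We show that the oracle can be removed at no statistical cost. Our algorithm, RePAC, searches the model class $\mathcal M$ only through one maximum likelihood fit and polynomially many least-squares regressions, and it plans only in ordinary MDPs. From $n$ transitions of an unknown behavior policy, it returns one stationary policy whose suboptimality against every comparator with density ratio at most $C$ is of order $\sqrt{H^3(C-1)\log|\mathcal M|/n}+H^2\log|\mathcal M|/n$, where $H$ is the effective horizon. The algorithm does not know $C$, and the rate is minimax optimal for every $C\ge1$.

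## 1 Introduction

Offline RL learns a policy from logged transitions, in applications such as clinical decision making where exploration is ruled out. Logged data rarely covers every policy, so the usual goal is to compete with the policies that it does cover. Model-based methods reach this goal for any realizable model class of bounded complexity.

Their difficulty is computational. CPPO (Uehara & Sun, 2021) solves a max-min problem over policies and plausible models. The actor-critic algorithm PeMACO (Anonymous, n.d.) replaces the outer maximization by natural policy gradient steps. Its critic must still minimize a long-horizon, nonconvex value over a confidence set, and its main theorem assumes an oracle for this step. Later guarantees keep this oracle or the full max-min problem (Bhardwaj et al., 2023; Hong et al., 2024; Z. Wang et al., 2024). We therefore ask: *can pessimism over a general model class be reduced to supervised learning and ordinary planning, without losing statistical efficiency?*

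We answer this question with RePAC, a regression-based pessimistic actor-critic, and improve the main theorem of PeMACO in three ways.

1. The pessimism oracle is replaced by least-squares regression on single transitions. On some classes where the former is NP-hard, RePAC runs in polynomial time.
2. The statistical error has the optimal dependence on the horizon, the model class and the coverage. It scales with $\sqrt{C-1}$, whereas the bounds cited above scale with $\sqrt C$ even with their oracles.
3. The guarantee holds for the policy that is returned, rather than for the best iterate, and it has no transfer error.

For the last point, we use a planner for known MDPs in place of PeMACO's linear approximation of Q functions.

## 2 Related Work

**Model-free offline RL:** Pessimistic value-based methods handle partial coverage under Bellman completeness (Xie et al., 2021). Cheng et al. (2022) introduced pessimism relative to the data, which motivates the centering term in our critic. For tabular MDPs with $S$ states, Rashidinejad et al. (2021) proved a lower bound of order $\sqrt{H^3S(C-1)/n}+H^2S/n$ and conjectured that pessimistic value iteration adapts to all $C$. Our upper bound has this form with $\log|\mathcal M|$ in place of $S$. Zheng (2026) gives an efficient method under all-policy linear realizability and trajectory data.

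**Model-based offline RL:** CPPO and ARMOR (Bhardwaj et al., 2023) attain rates of order $H^2\sqrt{C\log|\mathcal M|/n}$. ARMOR also does no worse than a reference policy, which must be supplied. The sharpest general bound we know is the variance-dependent episodic bound of Z. Wang et al. (2024), which requires pessimistic planning over a version space. MOPO (Yu et al., 2020) and MOReL (Kidambi et al., 2020) plan in a single MDP, but their theory takes pointwise error estimates as input. We borrow their disagreement penalty and halting device, and we learn the penalty. RAMBO (Rigter et al., 2022) uses adversarial model gradients, without a global guarantee for those updates. Hu et al. (2026) study estimation and planning oracles in online RL.

**Actor-critic algorithms:** Zanette et al. (2021) combined a pessimistic critic with a mirror ascent actor. PeMACO and MoMA (Hong et al., 2024) are model-based versions, and Li et al. (2026) treat parametric actors. Our critic instead takes Frank–Wolfe steps (Frank & Wolfe, 1956), which Hazan et al. (2019) paired with a planner for exploration. Our use of weighted regression oracles follows Foster et al. (2018). Recentering at an earlier value function resembles the variance reduction of Sidford et al. (2018).

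## 3 Preliminaries

**Markov decision processes and offline RL:** Consider an MDP with state space $\mathcal S$, finite action set $\mathcal A$, known reward $r\in[0,1]$, known initial distribution $\mu_0$, discount $\gamma$, and unknown kernel $P^*$. Let $H=1/(1-\gamma)$ and $z=(s,a)$. We write $\mu[f]=\int f\,d\mu$ and $Pf(z)=\mathbb E_{s'\sim P(\cdot|z)}f(s')$. The notation $\lesssim$ and the letter $c$ refer to universal constants.

A policy $\pi$ has normalized discounted occupancy $d^\pi_P$ and value $V^\pi_P=Hd^\pi_P[r]$. We call a nonnegative measure $\mu$ a *flow of mass $m$* if
$$\mu[f(s)-\gamma P^*f(z)]=m(1-\gamma)\mu_0[f]\quad\text{for all bounded }f.\tag{1}$$
Every occupancy under $P^*$ is a flow of mass one.

All kernels have densities with respect to a common measure. The squared Hellinger distance at $z$ is $h(P,P')=\int(\sqrt P-\sqrt{P'})^2\in[0,2]$. It is convex in each argument, its square root is a metric, and $\mathrm{TV}^2\le h\le2\mathrm{TV}$.

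**Partial coverage:** Let $\rho$ be the offline distribution. For a comparator $\pi^\dagger$, write $d^\dagger=d^{\pi^\dagger}_{P^*}$. We use the density ratio and the model-dependent coefficient of CPPO and PeMACO, with $0/0=0$:
$$C^\infty_{\pi^\dagger}=\inf\{C:d^\dagger\le C\rho\},\qquad C_{\pi^\dagger}=\sup_{P\in\mathcal M}\frac{d^\dagger[\mathrm{TV}(P,P^*)^2]}{\rho[\mathrm{TV}(P,P^*)^2]}.$$

## 4 RePAC: Regression-Based Pessimistic Actor-Critic

We first recall the result to be improved. PeMACO assumes an oracle for $\min_{P\in\mathcal M_{\mathcal D}}V^\pi_P$, where $\mathcal M_{\mathcal D}$ is a confidence set. Its Theorem 1 bounds the suboptimality of the best of $T+1$ iterates by
$$c_1\sqrt{C_{\pi^\dagger}}\,\varepsilon_{\rm est}+BWH\sqrt{\frac{2\log|\mathcal A|}{T+1}}+2|\mathcal A|H^2\sqrt{\sup_s\frac{d^\dagger(s)}{\mu_0(s)}}\;\varepsilon_{\rm approx}.\tag{2}$$
Here $B$ and $W$ bound the actor's features and weights, $\varepsilon_{\rm est}$ is the model estimation error, and $\varepsilon_{\rm approx}$ is the error of linear Q approximation. The proof gives $c_1$ of order $|\mathcal A|H^3(BW+H)$.

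### 4.1 Overview of RePAC

Let $\mathcal M$ be finite, $n\ge16$ and $\delta\in(0,1)$. Set
$$\iota=\log\frac{32|\mathcal M|}{\delta},\quad \varepsilon^2=\frac\iota n,\quad \xi=16\varepsilon^2,\quad \lambda=200H,\quad K=\frac{8H^2}{\xi^2},\quad \Gamma_k=16^kH^2\varepsilon^2,$$
$$\tau=\frac1{n\log(|\mathcal A|+1)},\quad \Lambda=10^4H^5n^2\log(|\mathcal A|+1),\quad \eta=\frac1{n\Lambda},\quad J=\min\{k\ge0:\Gamma_k\ge H\}.$$

The first $\lceil n/2\rceil$ transitions give the maximum likelihood estimate (MLE) $\hat P$ and an empirical average $\hat{\mathbb E}$. From the rest we form disjoint blocks $k=0,\dots,J$, of sizes $n_k=\lfloor n/2^{k+2}\rfloor$, with empirical averages $\mathbb E_k$. Since $2^{J+2}\le8n^{1/4}\le n$, we have $n_k\ge n/2^{k+3}$.

An *ensemble* is a distribution on $\mathcal M$, stored through its support. Put $h_P=h(P,\hat P)$ and $h_p=\mathbb E_{P\sim p}h_P$. The critic maintains two ensembles. The ensemble $p$ defines the dynamics $\bar P=\mathbb E_{P\sim p}P$, and the ensemble $q$ defines the penalty $b=h_q$. The actor plans in the resulting MDP.

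The algorithm runs in stages. Each stage centers the critic at a *pivot* $U$, the value function from the preceding stage.

> **Algorithm 1: RePAC**
>
> Compute $\hat P$ and set $U=0$. For $k=J,J-1,\dots,0$:
>
> 1. Set $p$ and $q$ to the point mass at $\hat P$.
> 2. **Actor.** Compute $V,Q,\pi$ for $(p,q)$ from (3).
> 3. **Critic.** By regression, find $P_1,P_2\in\mathcal M$ that minimize $\tilde\ell_1$ and $\ell_2$, respectively, to within $1/n$.
> 4. Form the candidates $((1-\eta)p+\eta P_1,\,q)$ and $(p,\,(1-\eta)q+\eta P_2)$, identifying a model with its point mass. Estimate the decrease of $F_k$ for each to within $\eta/(2n)$. If an estimate is at least $\eta/n$, move to that candidate and go to step 2.
> 5. If $k=0$ or $H\,\mathbb E_{k-1}[V(s)-Q(z)]>\Gamma_k$, return $\hat\pi=\pi$. Otherwise set $U=V$.

### 4.2 More details on RePAC

#### 4.2.1 The actor: soft planning in one MDP

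The actor solves the soft Bellman equation with an extra halting action of value zero:
$$Q=r-\lambda b+\gamma\bar PV,\qquad V(s)=\tau\log\Big(1+\sum_ae^{Q(s,a)/\tau}\Big),\qquad \pi(a|s)=e^{(Q(s,a)-V(s))/\tau}.\tag{3}$$
The Bellman operator is monotone and a $\gamma$-contraction, and $0\le V\le2H$.

In simulation, $\pi$ halts with probability $1-\sum_a\pi(a|s)$. Let $\nu$ be its unnormalized discounted occupancy under $\bar P$ before halting, so that $\nu[1]\le H$. In deployment, the halting probability is assigned to a fixed action, and $V^\pi_P$ denotes the value of this stationary policy. Since $r\ge0$, this value is at least the value with halting.

#### 4.2.2 The critic: Frank–Wolfe steps on two ensembles

In stage $k$ the critic decreases
$$F_k(p,q)=\mu_0[V]-\gamma H\,\mathbb E_k[\bar PU]+\frac K2\Big((\hat{\mathbb E}h_p-\xi)_+^2+(\hat{\mathbb E}h_q-2\xi)_+^2\Big).$$
Let $\kappa_1=K(\hat{\mathbb E}h_p-\xi)_+$ and $\kappa_2=K(\hat{\mathbb E}h_q-2\xi)_+$. The linearizations of $F_k$ in $p$ and $q$ are
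$$\ell_1(P)=\gamma\nu[PV]-\gamma H\,\mathbb E_k[PU]+\kappa_1\hat{\mathbb E}h_P,\qquad \ell_2(P)=-\lambda\nu[h_P]+\kappa_2\hat{\mathbb E}h_P.$$
We extend both to ensembles by averaging.

Put $x_P=\sqrt{P/\hat P}$ and $P^\flat f=\hat P((2x_P-1)f)$. Then
$$h_P=2-2\hat Px_P,\qquad Pf-P^\flat f=\int\big(\sqrt P-\sqrt{\hat P}\big)^2f.$$
Thus $\ell_2$ is affine in $x_P$. The same is true of
$$\tilde\ell_1(P)=\nu[\gamma P^\flat V+2Hh_P]-\gamma H\,\mathbb E_k[P^\flat U]+\kappa_1\hat{\mathbb E}h_P,$$
which satisfies
$$\ell_1(P)\le\tilde\ell_1(P)\le\ell_1(P)+2H\nu[h_P]+H\|U\|_\infty\mathbb E_kh_P.\tag{4}$$

The objective $F_k$ need not be convex, and the critic finds only an approximate stationary point. This is enough for pessimism. Stationarity in $p$ controls the first-order change in value from $\bar P$ to any plausible model. Stationarity in $q$ makes the penalty large enough to pay for the whole remainder.

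**Assumption 1 (Regression and planning oracles).** *We can sample from $\mu_0$, and we can sample from and evaluate any given model. We can compute the MLE and solve (3) for given ensembles. Given transitions $(z_i,s_i')$, weights $\omega_i\ge0$ and targets $y_i\in\mathbb R$, we can compute*
$$\operatorname*{argmin}_{P\in\mathcal M}\sum_i\omega_i\Big(\sqrt{P(s_i'|z_i)}-y_i\Big)^2.\tag{5}$$

The regression is on root densities, and its targets may be negative. This allows the critic to lower the likelihood of simulated transitions as well as raise it.

## 5 Theoretical Guarantees for RePAC

**Assumption 2 (Data generation).** *The transitions are i.i.d., with $z_i\sim\rho$ and $s_i'\sim P^*(\cdot|z_i)$. Moreover, $\rho=d^\beta_{P^*}$ for an arbitrary unknown behavior policy $\beta$.*

**Assumption 3 (Realizability).** *Some $P^\circ\in\mathcal M$ satisfies $\sup_z\mathrm{TV}(P^\circ,P^*)\le\delta/(4n)$.*

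The slack in Assumption 3 allows $\mathcal M$ to be a net of an infinite class, such as a class of kernelized nonlinear regulators with bounded finite-dimensional parameters.

**Theorem 1.** *Under Assumptions 1–3, the following holds with probability at least $1-\delta$. RePAC makes one MLE call and $O(H^7n^4\log(|\mathcal A|+1)\log n)$ regression and planning calls. The size of each call and the number of simulated rollouts are polynomial in $n,H,\log|\mathcal A|,\log|\mathcal M|$ and $1/\delta$. Simultaneously for all policies $\pi^\dagger$,*
$$V^{\pi^\dagger}_{P^*}-V^{\hat\pi}_{P^*}\lesssim\sqrt{\frac{H^3(C^\infty_{\pi^\dagger}-1)\,\iota}{n}}+\frac{H^2\iota}{n},\tag{6}$$
*and*
$$V^{\pi^\dagger}_{P^*}-V^{\hat\pi}_{P^*}\lesssim\Big(H^2\sqrt{C_{\pi^\dagger}}+H^{3/2}\Big)\sqrt{\frac\iota n}.\tag{7}$$

Bound (7) uses the same coverage coefficient as (2). It has no dependence on $|\mathcal A|$, $B$, $W$ or $d^\dagger/\mu_0$. Bound (6) has the sharp horizon dependence. Taking $\pi^\dagger=\beta$ in (6) shows that $\hat\pi$ loses at most $O(H^2\iota/n)$ against the behavior policy, which the algorithm never estimates.

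**Remark.** Some planning ability is necessary. When $\mathcal M=\{P^*\}$, any algorithm satisfying (7) finds a near-optimal policy in a known MDP.

The first stage alone gives a discounted, oracle-efficient counterpart of the bound of Z. Wang et al. (2024).

**Proposition 1.** *Let $\pi_J$ be the policy from the first stage, and allow $\rho$ in Assumption 2 to be arbitrary. With probability at least $1-\delta$, every stationary $\pi^\dagger$ satisfies*
$$V^{\pi^\dagger}_{P^*}-V^{\pi_J}_{P^*}\lesssim\sqrt{\frac{\sigma^2HC^\infty_{\pi^\dagger}\iota}{n}}+\frac{H^2C^\infty_{\pi^\dagger}\iota}{n},\qquad \sigma^2=H\,d^\dagger\big[\gamma^2\mathrm{Var}_{P^*}V^\dagger\big],$$
*where $V^\dagger$ is the state-value function of $\pi^\dagger$ under $P^*$.*

No amount of computation improves (6) in the worst case.

**Theorem 2.** *Let $\gamma\ge1/2$, $C\ge1$, and let $N\ge64\log^2(8n)$ be an integer. There is a class with $|\mathcal M|\le N$ such that, for every algorithm, some $P^*\in\mathcal M$, behavior policy and comparator with $C^\infty_{\pi^\dagger}\le C$ give*
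$$V^{\pi^\dagger}_{P^*}-V^{\hat\pi}_{P^*}\gtrsim\min\Big\{H,\ \sqrt{\frac{H^3(C-1)\log N}{n}}+\frac{H^2\log N}{n}\Big\}$$
*with probability at least $1/7$.*

## 6 An Implementation of RePAC

Step 3 of Algorithm 1 is implemented by the following lemma.

**Lemma 1.** *Let $z$ have any distribution, let $s'\sim\hat P(\cdot|z)$, and let $f\in[-1,1]$ be a random variable sampled jointly with them. Fix $\alpha,\zeta\in(0,1/3]$ and put $Y=2/(\alpha\zeta)$. Draw $N\ge32Y^2\alpha^{-2}\log(|\mathcal M|/\zeta)$ independent samples, and solve (5) with*
$$\omega_i=1/\hat P(s_i'|z_i),\qquad y_i=-Yf_i\sqrt{\hat P(s_i'|z_i)}.$$
*With probability at least $1-3\zeta$, the solution minimizes $\mathbb E[fx_P]$ over $\mathcal M$ to within $\alpha$.*

Up to an additive constant, each of $\tilde\ell_1$ and $\ell_2$ is a sum of at most three terms $\mu[\hat P(\varphi x_P)]$ with $\mu\in\{\nu/H,\mathbb E_k,\hat{\mathbb E}\}$. Lemma 2 below gives $\kappa_i\le K\xi$, so $|\varphi|\lesssim H^2n$.

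We sample $\nu/H$ by a rollout of geometric length, using $f=0$ and an arbitrary $z$ if the rollout halts. Choosing one of the three terms at random expresses the objective as $L\,\mathbb E[fx_P]$ plus a constant, with $L=O(H^2n)$. Lemma 1 with $\alpha=1/(nL)$ then implements step 3.

For step 4, $F_k$ is a Lipschitz function, with polynomial constant, of four expectations of variables with variance $O(H^2)$. Chebyshev's inequality gives the required accuracy from polynomially many simulations. We divide a total failure probability $\delta/4$ among all these operations, whose number is bounded in Lemma 2.

To illustrate the computational gain, call $\mathcal M$ a *block class* if $\mathcal S$ is finite, $\mathcal S\times\mathcal A$ is partitioned into blocks, and a model chooses one kernel per block from an explicit list. Such a class can be exponentially larger than its description.

**Corollary 1.** *For block classes, the guarantees of Theorem 1 are attained without oracles, using a number of real-arithmetic operations polynomial in $n,H,1/\delta$ and the description length. For the same family, PeMACO's constrained minimization problem is NP-hard.*

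## 7 Discussion

Pessimistic model-based offline RL reduces to regression and ordinary planning at the minimax rate for every coverage level. The critic needs only stationarity, because a learned Hellinger penalty controls the nonconvex part of the value.

Several questions remain. The polynomial in the oracle count is large and has not been optimized. Problem (5) can itself be hard for rich classes. We have not analyzed planners with substantial function approximation error. Finally, the entropy of the tabular class exceeds $S$, so (6) does not settle the tabular conjecture of Rashidinejad et al. (2021).

## References

Anonymous. Pessimistic model-based actor-critic for offline reinforcement learning: Theory and algorithms. Manuscript, n.d.

M. G. Azar, R. Munos, and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

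M. Bhardwaj, T. Xie, B. Boots, N. Jiang, and C.-A. Cheng. Adversarial model for offline reinforcement learning. *NeurIPS*, 2023.

C.-A. Cheng, T. Xie, N. Jiang, and A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. *ICML*, 2022.

D. Foster, A. Agarwal, M. Dudík, H. Luo, and R. Schapire. Practical contextual bandits with regression oracles. *ICML*, 2018.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

M. Hong, Z. Zhang, Y. Wu, and Y. Xu. MoMA: Model-based mirror ascent for offline reinforcement learning. arXiv:2401.11380, 2024.

H. Hu, J. Qian, and D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.

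R. Kidambi, A. Rajeswaran, P. Netrapalli, and T. Joachims. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.

X. Li, Y. Zhang, and N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811, 2026.

F. Nazarov, S. Treil, and A. Volberg. The Bellman functions and two-weight inequalities for Haar multipliers. *Journal of the AMS*, 1999.

C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

M. Rigter, B. Lacerda, and N. Hawes. RAMBO-RL: Robust adversarial model-based offline reinforcement learning. *NeurIPS*, 2022.

A. Sidford, M. Wang, X. Wu, L. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

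M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226, 2021.

K. Wang, O. Oertell, A. Agarwal, N. Kallus, and W. Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. *ICML*, 2024.

Z. Wang, D. Zhou, J. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

T. Yu et al. MOPO: Model-based offline policy optimization. *NeurIPS*, 2020.

A. Zanette, M. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.

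Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

## A Proof of Theorem 1

We first show that the stationary point reached in a stage is pessimistic.

**Lemma 2.** *Suppose steps 3 and 4 meet their tolerances. A stage makes at most $8H^2n^2\Lambda$ moves, and $\hat{\mathbb E}h_p\le2\xi$ and $\hat{\mathbb E}h_q\le3\xi$ throughout. At its end, every $P\in\mathcal M$ with $\hat{\mathbb E}h_P\le\xi$ satisfies*
$$V^\pi_P\ge\mu_0[V]+\gamma H\,\mathbb E_k[(P-\bar P)U]-H\|U\|_\infty\mathbb E_kh_P-8H^2/n.$$

Since $J=O(\log n)$, Lemma 2 and Section 6 prove the computational claims.

For the output of a stage, define
$$\Delta=V-Q,\quad g=\gamma(P^*-\bar P)V,\quad w=h(\bar P,P^*)+b,\quad v=\gamma^2\mathrm{Var}_{P^*}V,$$
and let $G=H\rho[\Delta]$ and $G^\dagger=Hd^\dagger[\Delta]$. Then $0\le\Delta\lesssim H$. By (3) and Lemma 6,
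$$V-r-\gamma P^*V=\Delta-\lambda b-g,\qquad |g|\le2\sqrt{vw}+2Hw.\tag{8}$$

**Lemma 3.** *With probability at least $1-\delta$, all tolerances are met and every executed stage satisfies the following.*

*(i) Each of $\rho[w]$, $\rho[h(\hat P,P^*)]$, $\mathbb E_{P\sim p}\rho[h(P,P^*)]$ and $\mathbb E_{P\sim q}\rho[h(P,P^*)]$ is $O(\varepsilon^2)$.*

*(ii) $V^\pi_{P^*}\ge\mu_0[V]+\gamma H\rho[(P^*-\bar P)U]-cH\varepsilon\sqrt{\Gamma_k}$. In the first stage, the error term can be replaced by $cH^2\varepsilon^2$.*

*(iii) If the algorithm continues, then $G\lesssim\Gamma_k$. If it returns, then $\Gamma_k\lesssim G+H^2\varepsilon^2$.*

We work on this event. Two variance bounds are needed.

**Lemma 4.** *Every flow $\mu$ of mass $m$ satisfies*
$$\mu[v]\lesssim mH+H^2\mu[w],\qquad \mu[|g|]\lesssim\sqrt{mH\mu[w]}+H\mu[w].$$

**Lemma 5.** *Let $V$ and $U$ be outputs of two stages, and let $G_V,G_U$ be their values of $G$. Then*
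$$\gamma\rho[\mathrm{Var}_{P^*}(V-U)]\lesssim G_V+G_U+H^2\varepsilon^2.$$

By (1) and (8), $\mu_0[V]-V^{\pi^\dagger}_{P^*}=Hd^\dagger[\Delta-\lambda b-g]$. Lemma 3(ii) therefore gives
$$V^{\pi^\dagger}_{P^*}-V^\pi_{P^*}\le-G^\dagger+Hd^\dagger[\lambda b+g]-\gamma H\rho[(P^*-\bar P)U]+cH\varepsilon\sqrt{\Gamma_k}.\tag{9}$$

Let $k$ be the returning stage and suppose $C=C^\infty_{\pi^\dagger}<\infty$. Since $H\lambda d^\dagger[b]\lesssim H^2C\varepsilon^2$, the right side of (9) is at most
$$\underbrace{H(d^\dagger-\rho)[g]}_{(a)}+\underbrace{\gamma H\rho[(P^*-\bar P)(V-U)]+cH\varepsilon\sqrt{\Gamma_k}-G^\dagger}_{(b)}+cH^2C\varepsilon^2.$$

**Bound (a).** Put $m=1-1/C$ and $\mu'=\rho-d^\dagger/C$. Then $\mu'$ is a flow of mass $m$, and $d^\dagger-\rho=md^\dagger-\mu'$. The flow $md^\dagger+\mu'$ has mass $2m$ and is at most $(mC+1)\rho=C\rho$. Lemma 4 yields
$$(a)\lesssim H^{3/2}\sqrt{C-1}\,\varepsilon+H^2C\varepsilon^2.$$

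**Bound (b).** We claim that $\gamma^2\rho[\mathrm{Var}_{P^*}(V-U)]\lesssim G+\Gamma_k$. If $k<J$, Lemma 3(iii) gives $G_U\lesssim\Gamma_{k+1}=16\Gamma_k$, and Lemma 5 applies. If $k=J$, then $U=0$, and Lemma 4 gives $\rho[v]\lesssim H+H^2\varepsilon^2\lesssim\Gamma_J$.

Lemma 6, Cauchy–Schwarz and the returning case of Lemma 3(iii) now give
$$(b)\le cH\varepsilon\sqrt{G+H^2\varepsilon^2}-G^\dagger.$$
By (1), (8) and Lemma 4 applied to $\mu'\le\rho$,
$$\mu'[\Delta]\le2m+\mu'[\lambda b+|g|]\lesssim m+H\varepsilon^2.$$
Hence $G=G^\dagger/C+H\mu'[\Delta]\le G^\dagger+c(mH+H^2\varepsilon^2)$. Since $cH\varepsilon\sqrt{G^\dagger}-G^\dagger\le c^2H^2\varepsilon^2/4$ and $m\le C-1$,
$$(b)\lesssim H^{3/2}\sqrt{C-1}\,\varepsilon+H^2\varepsilon^2.$$

If $H(C-1)\varepsilon^2\le1$, then $H^2(C-1)\varepsilon^2\le H^{3/2}\sqrt{C-1}\,\varepsilon$, and (6) follows. Otherwise the right side of (6) exceeds $H$, and the bound is trivial.

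**Proof of (7).** For each $P\in\mathcal M$,
$$d^\dagger[\mathrm{TV}(P,P^*)]\le\sqrt{C_{\pi^\dagger}\rho[h(P,P^*)]}.$$
Moreover,
$$|g|\le2H\,\mathbb E_{P\sim p}\mathrm{TV}(P,P^*),\qquad b\le2\,\mathbb E_{P\sim q}\mathrm{TV}(P,P^*)+2\mathrm{TV}(\hat P,P^*).$$
Lemma 3(i) and Jensen's inequality give $Hd^\dagger[\lambda b+g]\lesssim H^2\sqrt{C_{\pi^\dagger}}\,\varepsilon$.

The last two terms of (9) are $O(H^{3/2}\varepsilon+H^2\varepsilon^2)$. For the first, use Lemma 6 and apply Lemma 4 to the stage that produced $U$. For the second, use $\Gamma_k\le\max\{16H,H^2\varepsilon^2\}$. We may assume $H\varepsilon^2\le1$, since (7) is otherwise trivial. Then $H^2\varepsilon^2\le H^{3/2}\varepsilon$, which proves (7). ∎

## B Proof of Lemmas in Section A

**Proof of Lemma 2.** Initially $F_k\le2H$. Every move decreases $F_k$ by at least $\eta/(2n)$, and its first two terms always sum to at least $-2H^2$. This bounds the number of moves. It also bounds the quadratic term by $4H^2$, which gives the two ensemble constraints.

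At termination, each candidate decreases $F_k$ by less than $3\eta/(2n)$. Lemma 7 and $\Lambda\eta=1/n$ imply
$$\ell_1(p)\le\ell_1(P_1)+3/n,\qquad \ell_2(q)\le\ell_2(P_2)+3/n.$$

Fix $P$ with $\hat{\mathbb E}h_P\le\xi$. Then $\kappa_1(\hat{\mathbb E}h_P-\hat{\mathbb E}h_p)\le0$. Also $\ell_1(P_1)\le\tilde\ell_1(P_1)\le\tilde\ell_1(P)+1/n$. Using (4), we obtain
$$\gamma\nu[(P-\bar P)V]\ge\gamma H\,\mathbb E_k[(P-\bar P)U]-2H\nu[h_P]-H\|U\|_\infty\mathbb E_kh_P-4/n.\tag{10}$$

Similarly, $\ell_2(q)\le\ell_2(q')+4/n$ for every ensemble $q'$. If $\hat{\mathbb E}h_{q'}\le2\xi$, then $\kappa_2(\hat{\mathbb E}h_{q'}-\hat{\mathbb E}h_q)\le0$. Taking $q'=p$ and $q'=P$ gives
$$\max\{\nu[h_p],\nu[h_P]\}\le\nu[b]+4/(\lambda n).\tag{11}$$

Insert (10) into Lemma 8 and use $h(P,\bar P)\le2h_P+2h_p$. The terms involving $\nu$ sum to at least
$$100H\nu[b]-48H\nu[h_P]-46H\nu[h_p],$$
which is at least $-2/n$ by (11). The remaining errors total at most $2H^2/n+4/n$, and the lemma follows. ∎

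**Proof of Lemma 3.** Let $\bar X$ be the mean of $N$ independent copies of $X$. Each of the following fails with probability at most $e^{-t}$:
$$\bar X\le2\mathbb EX+Bt/N\quad\text{and}\quad\mathbb EX\le2\bar X+2Bt/N\qquad\text{if }X\in[0,B];\tag{12}$$
$$\bar X\ge\mathbb EX-\mathbb EX^2-t/N\qquad\text{if }|X|\le1.\tag{13}$$
These follow from the exponential Markov inequality. For (12), use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. For (13), use $e^x\le1+x+x^2$ on $[-1,1]$.

*The fitting sample.* Let $N=\lceil n/2\rceil$, and first suppose that its transitions come from $P^\circ$. For each $P$,
$$\mathbb E\prod_i\sqrt{P/P^\circ}(s_i'|z_i)\le\exp\big(-N\rho[h(P,P^\circ)]/2\big).$$
The product is at least one for the MLE. Markov's inequality and a union bound give $\rho[h_{P^\circ}]\le2\iota/N\le4\varepsilon^2$, except with probability $\delta/32$. Changing the sampling kernel to $P^*$ adds at most $\delta/4$ to this probability.

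Apply (12) to $h(P,P')$ for all pairs of models, with $t=2\iota$. Except with probability $\delta/32$,
$$\hat{\mathbb E}h_{P^\circ}\le16\varepsilon^2=\xi,\qquad \rho[h_P]\le2\hat{\mathbb E}h_P+16\varepsilon^2\quad\text{for all }P.$$
The second inequality extends to ensembles by averaging. Part (i) follows from Lemma 2, the Hellinger triangle inequality and convexity.

*The blocks.* For the analysis, run all stages regardless of step 5. Then $\hat P$ and the output of stage $k+1$ are independent of block $k$. On that block take $t=\iota+k$, so that $t/n_k\le8\cdot4^k\varepsilon^2$. Apply:

- the first bound in (12) to $h_{P^\circ}$;
- both bounds in (12) to $H\Delta$ from stage $k+1$, when $k<J$;
- bound (13) to $(P^\circ-P)U/(2H)$, for each $P\in\mathcal M$.

The total failure probability over all blocks is at most $(\delta/8)\sum_ke^{-k}\le\delta/5$. Together with the fitting sample and the simulations, it is less than $\delta$.

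The variable in the third item has second moment at most $\rho[h(P^\circ,P)]$. Averaging over $P\sim p$ gives
$$\mathbb E_k[(P^\circ-\bar P)U]\ge\rho[(P^\circ-\bar P)U]-c4^kH\varepsilon^2.$$
The first item gives $\mathbb E_kh_{P^\circ}\lesssim4^k\varepsilon^2$. Now apply Lemma 2 with $P=P^\circ$. Replacing $P^\circ$ by $P^*$ costs $O(H^2/n)$, by Assumption 3 and the simulation bound $|V^\pi_P-V^\pi_{P'}|\le H^2\sup_z\mathrm{TV}(P,P')$. Since $4^kH^2\varepsilon^2=H\varepsilon\sqrt{\Gamma_k}$, part (ii) follows. When $U=0$, the block terms are absent.

For (iii), note that $H\Delta\lesssim H^2$. Continuing implies $G\le2\Gamma_k+cH\varepsilon\sqrt{\Gamma_k}\lesssim\Gamma_k$. Returning with $k>0$ implies $\Gamma_k\le2G+cH\varepsilon\sqrt{\Gamma_k}$, and hence $\Gamma_k\lesssim G+H^2\varepsilon^2$. For $k=0$ the claim is immediate. ∎

**Proof of Lemma 4.** We use the total variance argument of Azar et al. (2013). Applying (1) to $V^2$ gives
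$$\mu[v]\le\mu[V^2-(\gamma P^*V)^2]\le4H\mu[(V-\gamma P^*V)_+].$$
By (1), $\mu[V-\gamma P^*V]\le2m$. By (8), the negative part of $V-\gamma P^*V$ is at most
$$\lambda b+|g|\le\frac v{8H}+210Hw.$$
Thus $\mu[v]\le8mH+\mu[v]/2+840H^2\mu[w]$, which proves the first claim. The second follows from (8) and Cauchy–Schwarz. ∎

**Proof of Lemma 5.** We use a weighted square as a potential, in the manner of the Bellman function method (Nazarov et al., 1999). Let
$$f=V-U,\qquad \chi(x)=2-\Big(1-\frac x{2H}\Big)^2,\qquad \Phi=\frac{f^2}{\chi(V)}.$$
On $[0,2H]$, the function $\chi$ is increasing, concave and $1/H$-Lipschitz, with values in $[1,2]$.

Fix $z$ and take all variances under $P^*(\cdot|z)$. Put $\bar f=P^*f$, $\bar V=P^*V$ and $u=\bar f/\chi(\bar V)$. We have the identities
$$\frac{f^2}\chi=2uf-u^2\chi+\frac{(f-u\chi)^2}{\chi},\qquad P^*\chi(V)=\chi(\bar V)-\frac{\mathrm{Var}\,V}{4H^2}.$$
They imply
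$$I:=P^*\Phi-\frac{\bar f^2}{\chi(\bar V)}\ge\frac{u^2\,\mathrm{Var}\,V}{4H^2}+\frac12\mathrm{Var}\big(f-u\chi(V)\big).$$
Now use $\mathrm{Var}\,\chi(V)\le\mathrm{Var}\,V/H^2$, $|\bar f|\le\min\{2|u|,2H\}$ and $\mathrm{Var}\,U\le2\mathrm{Var}\,V+2\mathrm{Var}f$. These give
$$\mathrm{Var}f+\frac{\bar f^2}{H^2}(\mathrm{Var}\,V+\mathrm{Var}\,U)\lesssim I.\tag{14}$$

Let $D=|V-r-\gamma P^*V|+|U-r-\gamma P^*U|$. Then $|f(s)-\gamma\bar f|\le D$ and $V(s)\ge\gamma\bar V-D$. Therefore $1/\chi(V(s))\le1/\chi(\gamma\bar V)+D/H$. Concavity gives $\chi(\gamma\bar V)\ge\gamma\chi(\bar V)$, so
$$\Phi(s)\le\frac{\gamma\bar f^2}{\chi(\bar V)}+4\gamma|\bar f|D+D^2.$$
Since $\rho$ is a flow, $\rho[\gamma P^*\Phi]\le\rho[\Phi]$. Consequently,
$$\gamma\rho[I]\le\rho\big[4\gamma|\bar f|D+D^2\big].$$

Let $\Delta'$ and $w'$ be the sums of $\Delta$ and $w$ over the two stages. By (8) and (14),
$$D^2\lesssim H\Delta'+H^2w',\qquad |\bar f|D\lesssim H\Delta'+H^2w'+H\sqrt{Iw'}.$$
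Hence $\gamma\rho[I]\lesssim G_V+G_U+H^2\varepsilon^2+H\varepsilon\sqrt{\gamma\rho[I]}$. Absorb the last term into the left side and apply (14). ∎

## C Proof of Auxiliary Lemmas

The first lemma is a Hellinger form of the mean-to-variance inequality of K. Wang et al. (2024).

**Lemma 6.** *If $f$ takes values in an interval of length $B$, then*
$$|(P'-P)f|\le2\sqrt{h(P,P')\,\mathrm{Var}_Pf}+Bh(P,P').$$

*Proof.* Integrate $f-Pf$ against
$$P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2,$$
and apply Cauchy–Schwarz to the first term. ∎

**Lemma 7.** *The two candidates in step 4 change $F_k$ by at most $\eta(\ell_1(P_1)-\ell_1(p))+\Lambda\eta^2$ and $\eta(\ell_2(P_2)-\ell_2(q))+\Lambda\eta^2$, respectively.*

*Proof.* Let $u=\gamma(P_1-\bar P)V$ for the first candidate and $u=-\lambda(h_{P_2}-b)$ for the second. Define $\dot Q,\dot V$ by
$$\dot Q=u+\gamma\bar P\dot V,\qquad \dot V(s)=\sum_a\pi(a|s)\dot Q(s,a).$$
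Both are bounded by $400H^2$ in absolute value, and $\mu_0[\dot V]=\nu[u]$.

Apply the candidate's Bellman operator $\mathcal T'$ to $V+\eta\dot V$. The resulting action values are at most $Q+\eta\dot Q+800H^2\eta^2$. Hoeffding's lemma for the distribution $\pi(\cdot|s)$, including the halting action, gives
$$\mathcal T'(V+\eta\dot V)\le V+\eta\dot V+e,\qquad e=\eta^2\Big(\frac{(400H^2)^2}{2\tau}+800H^2\Big).$$
By monotonicity and contraction, the candidate's value function is at most $V+\eta\dot V+He$.

The centering term of $F_k$ is linear. The quadratic term exceeds its linearization by at most $2K\eta^2$. Finally, $He+2K\eta^2\le\Lambda\eta^2$ for $n\ge16$. ∎

**Lemma 8.** *For any ensembles and any kernel $P$,*
$$V^\pi_P\ge\mu_0[V]+\gamma\nu[(P-\bar P)V]+\frac\lambda2\nu[b]-23H\nu[h(P,\bar P)]-\frac{2H^2}n.$$

*Proof.* Write $h=h(P,\bar P)$. Let $W\in[0,H]$ be the state-value function of the halting policy under $\bar P$ with reward $r$. We first prove
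$$V^\pi_P\ge\mu_0[W]+\gamma\nu[(P-\bar P)W]-13H\nu[h].\tag{15}$$

Run the policy under $\bar P$, and let $T'$ be the step at which it halts. Let $T$ be independent of the run, with $\Pr(T\ge t)=\gamma^t$. Put $R=Hr(z_T)\mathbf 1\{T<T'\}$, so that $R\in[0,H]$ and $\mathbb ER=\mu_0[W]$.

For $t<\min\{T,T'\}$, set $y_t=\sqrt{P/\bar P}(s_{t+1}|z_t)-1\ge-1$. Given the past and $z_t$, this variable has mean $-h(z_t)/2$ and second moment at most $h(z_t)$. With all products and sums over these $t$, define
$$X=\prod(1+y_t),\qquad S=\sum y_t,\qquad A=\sum y_t^2,\qquad M=\sum\big(y_t+h(z_t)/2\big).$$
Then $S\le M$. Orthogonality of martingale increments gives $\mathbb EM^2\le\mathbb EA\le\nu[h]$.

On every path,
$$X\ge1+S-5A-M^2.$$
Indeed, if all $y_t\ge-1/2$, then $\log(1+y_t)\ge y_t-y_t^2$, so $X\ge e^{S-A}\ge1+S-A$. Otherwise $A>1/4$, and $1+S-M^2\le1+M-M^2\le5/4<5A$, so the right side is negative.

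The variable $X^2$ is the density of the absolutely continuous part of the stopped trajectory law under $P$. Since $R\ge0$,
$$V^\pi_P\ge\mathbb E[X^2R]\ge\mathbb E[(2X-1)R]\ge\mu_0[W]+2\mathbb E[SR]-12H\nu[h].$$
By the Markov property,
$$2\mathbb E[SR]=2\gamma\nu\Big[\bar P\Big(\big(\sqrt{P/\bar P}-1\big)W\Big)\Big]\ge\gamma\nu[(P-\bar P)W]-H\nu[h].$$
This proves (15).

It remains to replace $W$ by $V$. Write $V=W-Z+E$, where $Z\ge0$ is the discounted future penalty $\lambda b$, and $E\in[0,H/n]$ is the discounted future entropy bonus. Since $V\ge0$, we have $Z\le2H$. Also $\mu_0[Z]=\lambda\nu[b]$.

Let $\nu_S=\mu_0+\gamma\nu\bar P$ be the state occupancy before the halting decision, so that $\nu=\nu_S\otimes\pi$. Jensen's inequality and the Bellman equation for $Z$ give
$$\gamma^2\nu[\mathrm{Var}_{\bar P}Z]\le\nu_S\Big[Z^2-\Big(\sum_a\pi(a|s)\gamma\bar PZ\Big)^2\Big]\le4H\lambda\nu[b].$$
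By Lemma 6 and Cauchy–Schwarz,
$$\gamma\nu[|(P-\bar P)Z|]\le4\sqrt{H\lambda\nu[b]\nu[h]}+2H\nu[h]\le\frac\lambda2\nu[b]+10H\nu[h].$$
Substitute $W=V+Z-E$ into (15). The terms involving $E$ cost at most $2H^2/n$, and the lemma follows. ∎

**Proof of Lemma 1.** The regression minimizes the sample mean of $\psi(x_P)$, where $\psi(x)=x^2/(2Y)+fx$. This function is nondecreasing for $x\ge Y$, so $\psi(x)\ge f\cdot\min\{x,Y\}$ for all $x\ge0$. Since $\mathbb Ex_P^2\le1$, truncation at $Y$ changes $\mathbb E[fx_P]$ by at most $1/(4Y)$.

By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$, the sample mean of $\psi(x_P)$ is at least $\mathbb E[fx_P]-1/(4Y)-\alpha/4$ for every $P$.

Let $P'$ minimize $\mathbb E[fx_P]$. By the Markov and Chebyshev inequalities, with probability at least $1-2\zeta$, the sample mean of $\psi(x_{P'})$ is at most
$$\mathbb E[fx_{P'}]+\frac1{2Y\zeta}+\frac1{\sqrt{N\zeta}}.$$
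Each of the four error terms is at most $\alpha/4$. ∎

## D Proof of Proposition 1, Theorem 2 and Corollary 1

**Proof of Proposition 1.** Lemmas 2 and 3 do not use that $\rho$ is a flow. With $U=0$ and $C=C^\infty_{\pi^\dagger}$, the derivation of (9) bounds the suboptimality by
$$-G^\dagger+Hd^\dagger[|g|]+cH^2C\varepsilon^2.$$

Let $f=V-V^\dagger$. By (8),
$$f(s)-\mathbb E_{a\sim\pi^\dagger}[\gamma P^*f]=\mathbb E_{a\sim\pi^\dagger}[\Delta-\lambda b-g].$$
Applying (1) to $f^2$, followed by Jensen's inequality over actions, gives
$$d^\dagger[\gamma^2\mathrm{Var}_{P^*}f]\le4Hd^\dagger[\Delta+\lambda b+|g|].$$
Therefore $Hd^\dagger[v]\le2\sigma^2+8HG^\dagger+8H^2d^\dagger[\lambda b+|g|]$. Since $|g|\le v/(16H)+18Hw$, we obtain
$$Hd^\dagger[v]\lesssim\sigma^2+HG^\dagger+H^3C\varepsilon^2.$$
A second use of (8) now gives
$$Hd^\dagger[|g|]\le c\sqrt{(\sigma^2+HG^\dagger)HC}\,\varepsilon+cH^2C\varepsilon^2\le G^\dagger+c'\big(\sigma\sqrt{HC}\,\varepsilon+H^2C\varepsilon^2\big).\qquad∎$$

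**Proof of Theorem 2.** In both constructions below, the initial state is a context with two actions. The next state is absorbing, with reward one (success) or zero (failure). The value is $\gamma H$ times the success probability. The behavior policy and the comparator take the same fixed action in the absorbing states.

*The $1/n$ term.* Take $l=\lfloor\log_2N\rfloor$ contexts, each with initial probability $\omega=\min\{1/l,H/(2n)\}$. Put the remaining initial mass on failure. A model specifies one successful action per context, and the other action fails. The behavior policy and the comparator both choose the successful actions.

Draw the model uniformly. A given context is absent from the data with probability at least $1-n\omega/H\ge1/2$. In that case, its successful action is still uniform given the data. The learner's average error probability $e\in[0,1]$ thus has mean at least $1/4$, so $\Pr(e\ge1/8)\ge1/7$. On this event the loss is
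$$\gamma Hl\omega e\gtrsim\min\{H,H^2\log N/n\}.$$

*The square-root term.* Let $u=\min\{1,C-1\}$. If $u<1$ and $u\le H\log N/n$, the first construction already proves the theorem. We may therefore assume that $u=1$ or $u>H\log N/n$. In particular, $u\ge1/n$.

Let the context be $x\in\{\pm1\}^N$, with independent coordinates and $\Pr(x_j=1)=1/4$. In model $j$, action 0 succeeds with probability $1/2$, and action 1 succeeds with probability $1/2+\theta x_j$, where
$$\theta^2=\min\Big\{\frac1{16},\ \frac{CH\log N}{32nu}\Big\}.$$
The behavior policy plays action 1 with probability $u/C$. The comparator plays it with probability $u\mathbf 1\{x_j=1\}$. Both action ratios are at most $C$, so $d^\dagger\le C\rho$.

The distribution $\rho$ does not depend on $j$. Compare each data law with the law having the same $\rho$ and transitions with $\theta=0$. This bounds the mutual information between a uniform $j$ and the data by $4nu\theta^2/(CH)\le(\log N)/8$.

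If the learner plays action 1 with probability $\hat p(x)$, its loss is $\gamma H\theta(u/4-\mathbb E_x[\hat p(x)x_j])$. Let $\mathcal J=\{j:\mathbb E_x[\hat p(x)x_j]\ge u/8\}$. If $\mathcal J$ is nonempty, averaging over it and applying Hoeffding's inequality gives
$$\frac u8\le\Pr\Big(\sum_{j\in\mathcal J}x_j>0\Big)\le e^{-|\mathcal J|/8}.$$
Hence $|\mathcal J|\le8\log(8n)\le\sqrt N$. Since $N\ge256$, Fano's inequality for lists gives
$$\Pr(j\in\mathcal J)\le\frac{(\log N)/8+\log2}{(\log N)/2}\le\frac12.$$
With probability at least $1/2$, the loss is therefore at least
$$\gamma H\theta u/8\gtrsim\min\Big\{Hu,\sqrt{H^3(C-1)\log N/n}\Big\},$$
where we used $uC\ge C-1$. If $u<1$, our assumption on $u$ makes the second entry the smaller one. Choosing the harder of the two constructions proves the theorem. ∎

**Proof of Corollary 1.** The likelihood and the objective (5) are sums over blocks, so both are optimized by scanning each list. Soft value iteration solves (3) to accuracy $\alpha$ in $O(H\log(H/\alpha))$ sweeps.

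An error $\alpha\le\tau$ in $V$ and $Q$ changes action probabilities by $O(\alpha/\tau)$ in total variation. It therefore changes $\nu$ and deployed values by $O(H^2\alpha/\tau)$. It also changes $F_k$, $\tilde\ell_1$, $\ell_2$, the pivot term and the test statistic by at most a polynomial multiple of $\alpha$, uniformly over models. Halve the simulation tolerances and take $\alpha$ inverse polynomial. Steps 3 and 4 then meet their tolerances, and the remaining changes add $O(H^2/n)$ to the bounds in Lemma 3. This proves the first claim.

For hardness, we adapt the reduction for unobserved MDPs of Papadimitriou & Tsitsiklis (1987); see Wiesemann et al. (2013) for related hardness of robust evaluation. Given a 3-SAT formula with $d$ variables, create a state $(\mathsf c,i)$ for each clause $\mathsf c$ and each $i\le d$.

Block $i$ consists of the states $(\cdot,i)$ and has two kernels, one for each truth value of variable $i$. From $(\mathsf c,i)$, the process moves to failure if that value satisfies $\mathsf c$, and to $(\mathsf c,i+1)$ otherwise. The state $(\mathsf c,d+1)$ is identified with success. At the initial state, one action leads to a uniformly random $(\mathsf c,1)$, and the other leads to failure.

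Let the behavior policy take the second action. All models then agree on the data, so $\mathcal M_{\mathcal D}=\mathcal M$. For $\gamma>0$ and the uniform policy, which is PeMACO's first iterate, $\min_PV^\pi_P=0$ exactly when the formula is satisfiable. ∎
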